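# Averaged Soft-Shrinkage and the Exact Error Constants for $\mathbb L^1$-Recovery from $\mathbb L^2$-Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a real or complex function $\psi^0\in\mathbb L^1(\mathbb R^d)\cap\mathbb L^2(\mathbb R^d)$ in the $\mathbb L^1$-norm from data whose $\mathbb L^2$-error is at most a known level $\delta$. If $\|\psi^0\|_{1-u}\le\rho$ for some $0<u<1$, then soft-shrinkage attains the optimal order $\delta^\gamma$, $\gamma=2u/(1+u)$, by a theorem of Justen and Ramlau. We determine the optimal constants. The smallest $\kappa$ for which some method guarantees the error $(\kappa\delta)^\gamma\rho^{1-\gamma}$ is $\sqrt2$ if $u$ and $\rho$ are given, $2$ if the bound has to hold for all $\rho$, and $1+\sqrt2$ if it has to hold for all $u$ and $\rho$. The first and the last value are attained by averaging soft-shrinkage over its threshold, the last one with the discrepancy principle for $\tau=\sqrt2$. We also prove sharp error bounds for individual functions, which need no source condition, and transfer the results to Fourier and wavelet shrinkage.

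## 1 Introduction

Measured data often lie in a larger function space than the exact data, and have to be mapped back into the smaller space before they can be processed. Justen and Ramlau [1] studied a basic problem of this kind, which underlies their treatment of blind deconvolution and wavelet denoising. A function $\psi^0\in\mathbb L^1\cap\mathbb L^2$ on $\mathbb R^d$ is to be approximated in $\mathbb L^1$ from data $\psi^\delta$ with $\|\psi^\delta-\psi^0\|_2\le\delta$. Their method is soft-shrinkage,
$$S_\alpha\psi=(|\psi|-\alpha)_+\operatorname{sign}\psi ,$$
and their source sets are
$$\mathcal M(u,\rho)=\{\psi\in\mathbb L^2\mid\|\psi\|_{1-u}\le\rho\},\qquad 0<u<1,\quad\rho>0 .$$
They proved that an a-priori rule for $\alpha$, as well as the discrepancy principle with any $\tau>1$, yields the rate $O(\delta^\gamma)$, where throughout this paper
$$\gamma=\frac{2u}{1+u}.$$
They also computed the modulus of continuity of $\mathcal M(u,\rho)$. Its $\mathbb L^1$-part is $\delta^\gamma\rho^{1-\gamma}$, so the exponent cannot be improved.

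In this paper we replace order optimality by optimality. For a map $R$, which may depend on $\delta$, consider the estimate
$$\|R\psi^\delta-\psi^0\|_1\le(\kappa\delta)^\gamma\rho^{1-\gamma}\qquad\text{whenever }\psi^0\in\mathcal M(u,\rho),\ \|\psi^\delta-\psi^0\|_2\le\delta .\tag{1}$$
Our main result, Theorem 3.4, states that on $\mathbb R^d$ and for every $\delta>0$ the smallest possible value of $\kappa$ is

- $\kappa=\sqrt2$, if (1) is required for one given pair $(u,\rho)$;
- $\kappa=2$, if (1) is required for one given $u$ and all $\rho$;
- $\kappa=1+\sqrt2$, if (1) is required for all $u$ and all $\rho$.

In particular, no method attains the modulus of continuity. The first and the third value are attained by the *averaged soft-shrinkage operator*
$$\bar S_\alpha=\frac1{2\alpha}\int_0^{2\alpha}S_\sigma\,d\sigma ,$$
with an a-priori rule and with the discrepancy principle for $\tau=\sqrt2$, respectively. Soft-shrinkage with rules of these two types attains neither. The second value is attained by a truncated version of $\bar S_\alpha$.

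The third statement comes from an estimate that holds for every $\psi^0\in\mathbb L^1\cap\mathbb L^2$. It involves the local modulus of continuity
$$\omega(\delta,\psi)=\sup\{\|h\|_1\mid |h|\le|\psi|,\ \|h\|_2\le\delta\}.$$
For each $1\le C\le2$ we find the smallest $\kappa$ for which some method always has error at most $C\,\omega(\kappa\delta,\psi^0)$. At one end, $\bar S_\alpha$ achieves $\omega((1+\sqrt2)\delta,\psi^0)$. At the other end, ordinary soft-shrinkage achieves the optimal bound $2\,\omega(\delta,\psi^0)$ if the discrepancy principle is used with $\tau=1$, a value excluded in [1].

The rates in [1] have been extended in several directions. Burger, Flemming and Hofmann [2] obtained $\ell^1$-rates for linear operator equations with non-sparse solutions. Their splitting argument already leads to a bound for soft-shrinkage in terms of $\omega$, although not to a sharp one (Remark 2.7). The closest later work is that of Miller and Hohage [3]. For nonlinear operators with a two-sided Lipschitz bound, they prove order optimality on weak sequence spaces and identify these as the maximal spaces for approximation rates. Miller [4] bounds the error of convex regularization by a modulus of continuity up to constants, and recent work treats oversmoothing penalties [5] and statistical sampling [6]. These papers admit more general operators than we do, but they determine the error only up to constant factors. To our knowledge, the optimal constants for the problem of [1] were not known.

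Exactly optimal methods are classical for ellipsoids in Hilbert spaces [7, 8, 9]. Osipenko [10] constructed them for multiplication operators in weighted Lebesgue spaces, for several ranges of exponents not smaller than one. The source sets in these works are convex and centrally symmetric, and the optimal error equals the modulus of continuity. The sets $\mathcal M(u,\rho)$ are not convex. We borrow from this literature the technique of integrating a point-wise inequality that contains Lagrange multipliers. Our additional task is to find one shrinkage function that satisfies a whole family of such inequalities.

In statistics, exact asymptotic risks over $\ell^p$-balls under Gaussian noise were found in [11], and a price for adaptation was exhibited in [12]. The use of the sets $\{|h|\le|\psi|\}$ as benchmarks follows [13, 14].

Section 2 introduces the shrinkage operators and contains all upper bounds. Section 3 provides the matching lower bounds and the main theorem. Section 4 treats isometries, in particular the Fourier and wavelet transforms.

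## 2 Averaged soft-shrinkage

In this section the spaces $\mathbb L^p$ are taken over an arbitrary measure space with measure $m$, and functions may be real or complex. We always assume
$$\psi^0\in\mathbb L^1\cap\mathbb L^2,\qquad \psi^\delta\in\mathbb L^2,\qquad\|\psi^\delta-\psi^0\|_2\le\delta,\qquad\delta>0 .$$
For a non-empty set $\mathcal M\subset\mathbb L^1\cap\mathbb L^2$ and a map $R:\mathbb L^2\to\mathbb L^1$, the modulus of continuity and the worst-case error are
$$\Omega(\delta,\mathcal M)=\sup\{\|\psi\|_1\mid\psi\in\mathcal M,\ \|\psi\|_2\le\delta\},$$
$$\Delta(\delta,\mathcal M,R)=\sup\{\|R\psi^\delta-\psi^0\|_1\mid\psi^0\in\mathcal M,\ \|\psi^\delta-\psi^0\|_2\le\delta\}.$$
We call $\mathcal M$ *solid* if $\psi\in\mathcal M$ and $|h|\le|\psi|$ imply $h\in\mathcal M$.

For $0\le q\le1$ we define, point-wise,
$$S^q_\alpha\psi=\frac1{2\alpha}\int_{q\alpha}^{(q+2)\alpha}S_\sigma\psi\,d\sigma ,$$
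so that $\bar S_\alpha=S^0_\alpha$. We put $S_\infty=S^q_\infty=0$. Integration gives $S^q_\alpha\psi=\alpha\,\eta_q(\psi/\alpha)$, where $\eta_q(y)=\eta_q(|y|)\operatorname{sign}y$ and, for $y\ge0$,
$$\eta_q(y)=\max_{0\le v\le1}\big(v(y-q)-v^2\big)=\begin{cases}\frac14(y-q)_+^2&\text{if }y\le q+2,\\ y-q-1&\text{if }y\ge q+2.\end{cases}\tag{2}$$
Up to scaling, $|\eta_0|$ is Huber's loss function [15].

We treat $S_\alpha^q$ and $S_\alpha$ together. The letter $\eta$ denotes either

- the function $\eta_q$, in which case we set $y_*=q+2$ and $c=q+1$, or
- the function $(|y|-1)_+\operatorname{sign}y$, in which case we set $q=y_*=c=1$.

In both cases $\eta(y)=\frac14(y-q)_+^2$ on $[0,y_*]$ and $\eta(y)=y-c$ on $[y_*,\infty)$. On $[0,\infty)$, the functions $\eta(y)$ and $y-\eta(y)$ are non-negative and non-decreasing, and
$$\eta(y)\le\frac{y^2}{4c}.\tag{3}$$
For $\eta_q$ this follows from $v(y-q)-v^2\le vy-cv^2$, and for soft-shrinkage from $(y-2)^2\ge0$. Hence all these operators map $\mathbb L^2$ into $\mathbb L^1\cap\mathbb L^2$.

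To describe the local modulus we use, for $\beta>0$ and $s\ge0$,
$$\phi_\beta(s)=\min_{0\le v\le1}\Big((1-v)s+\frac\beta2v^2\Big)=\max_{0\le\sigma\le s}\Big(\sigma-\frac{\sigma^2}{2\beta}\Big).\tag{4}$$
Both expressions equal $s-s^2/(2\beta)$ for $s\le\beta$ and $\beta/2$ for $s\ge\beta$. This function is known as the minimax concave penalty [16].

**Lemma 2.1.** *For $\psi\in\mathbb L^1\cap\mathbb L^2$ the following holds.*

- (a) $\displaystyle\omega(\delta,\psi)=\inf_{\beta>0}\Big(\int\phi_\beta(|\psi|)\,dm+\frac{\delta^2}{2\beta}\Big)$.
- (b) $\omega(\delta,\psi)\to0$ *as* $\delta\to0$.
- (c) $\omega(\delta,\psi)$ *is bounded by each of* $\|\psi\|_1$, $\ \delta\,m(\{\psi\ne0\})^{1/2}$ *and* $\delta^\gamma\|\psi\|_{1-u}^{1-\gamma}$, $0<u<1$.

*Proof.* (a) If $|h|\le|\psi|$, then $|h|\le\phi_\beta(|\psi|)+|h|^2/(2\beta)$ by (4), with equality for $h=\min(|\psi|,\beta)$. This gives "$\le$". If $\|\psi\|_2>\delta$, we obtain equality by choosing $\beta$ with $\|\min(|\psi|,\beta)\|_2=\delta$. Otherwise $\omega(\delta,\psi)=\|\psi\|_1$, and we let $\beta\to\infty$.

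(b) This follows from (a), since $\int\phi_\beta(|\psi|)\,dm\to0$ as $\beta\to0$ by dominated convergence.

(c) The first bound is obvious and the second is the Cauchy–Schwarz inequality. The third follows from Hölder's inequality $\|h\|_1\le\|h\|_2^\gamma\|h\|_{1-u}^{1-\gamma}$. $\square$

The next lemma reduces our point-wise inequalities to the real line.

**Lemma 2.2.** *Let $y,z\ge0$ and $\mu>0$, and let $\Phi:[0,\infty)\to\mathbb R$ be concave and non-decreasing. If*
$$|x-z|\le\Phi(|x|)+\mu|x-y|^2$$
*holds for all $x\in\mathbb R$, then it holds for all $x\in\mathbb C$.*

*Proof.* Fix $x_0\in\mathbb C\setminus\{0\}$. Choose $k\ge0$ and $\ell\in\mathbb R$ such that $\Phi(s)\le ks+\ell$ for all $s$, with equality at $s=|x_0|$. For $|w|=1$ we have
$$F(w):=\sup_{x\in\mathbb C}\Big(\operatorname{Re}\big(\bar w(x-z)\big)-k|x|-\mu|x-y|^2\Big)=\frac{(|w+2\mu y|-k)_+^2}{4\mu}-\mu y^2-z\operatorname{Re}w .$$
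The supremum is attained at a real multiple of $w+2\mu y$, so the hypothesis gives $F(\pm1)\le\ell$.

The quantity $|w+2\mu y|^2=1+4\mu^2y^2+4\mu y\operatorname{Re}w$ is affine in $\operatorname{Re}w$. The function $s\mapsto(\sqrt s-k)_+^2$ is convex, because its derivative $(1-k/\sqrt s)_+$ is non-decreasing. Thus $F(w)$ is a convex function of $\operatorname{Re}w\in[-1,1]$, and $F(w)\le\ell$ for all $|w|=1$. Now choose $w$ with $\bar w(x_0-z)=|x_0-z|$. $\square$

Let $p(y)=\tilde y^2-2\eta(\tilde y)$, where $\tilde y=\min(|y|,y_*)$.

**Lemma 2.3.** *Let $x,y\in\mathbb C$.*

(a) *For $\mu\ge1/(4c)$ and $0\le v\le1$,*
$$|x-\eta(y)|\le(1-v)|x|+\mu|x-y|^2+\frac{v^2}{4\mu}+\big(v|y|-\eta(|y|)\big)_+ .$$
*The last term may be omitted if $y\ge0$ and $x$ is real with $x\le\eta(y)$.*

(b) $\displaystyle|x-\eta(y)|\le(1+q)|x|+\tfrac12\big(|x-y|^2-p(y)\big)$.

*Proof.* By a rotation and Lemma 2.2 we may assume $y\ge0$ and $x\in\mathbb R$.

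(a) For $x\ge\eta(y)$ we write
$$x-\eta(y)=(1-v)x+v(x-y)+vy-\eta(y)$$
and use $v(x-y)\le\mu(x-y)^2+v^2/(4\mu)$. For $0\le x\le\eta(y)$, the fact that $\eta$ is $1$-Lipschitz and (3) give $\eta(y)-x\le\eta(y-x)\le\mu(y-x)^2$. For $x<0$ we have
$$\eta(y)+|x|\le\mu y^2+(1-v)|x|+\mu x^2+\frac{v^2}{4\mu},$$
and $x^2+y^2\le(x-y)^2$.

(b) Let first $y\le y_*$. The right-hand side minus the left-hand side equals
$$\begin{cases}\frac12x^2-(y-q)x+\frac12(y-q)_+^2&\text{if }x\ge\eta(y),\\ \frac12x^2+(q+2-y)x&\text{if }0\le x\le\eta(y),\\ \frac12x^2+(q+y)|x|&\text{if }x<0,\end{cases}$$
which is non-negative in each case.

Now let $s=y-y_*>0$. If $x\ge s$, we apply the inequality just proved to the pair $(x-s,y_*)$ and use $|x-s|\le|x|$. If $x<s$, then $e=y-x>y_*\ge1$, so that $\frac12e^2-e\ge\frac12y_*^2-y_*$. Therefore
$$|x-\eta(y)|=e-c\le\tfrac12(e^2-y_*^2)+y_*-c=\tfrac12\big(e^2-p(y)\big).\qquad\square$$

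By (2) we have $v|y|-\eta_0(|y|)\le v^2$. Taking $\mu=1/4$ in (a) and minimizing over $v$ therefore yields
$$|x-\eta_0(y)|\le\phi_4(|x|)+\tfrac14|x-y|^2\qquad(x,y\in\mathbb C).\tag{5}$$

### 2.1 A-priori parameter choice rules

Inequality (5) is all that is needed when the source set is known.

**Theorem 2.4.** *For $0<\alpha<\infty$ we have*
$$\|\bar S_\alpha\psi^\delta-\psi^0\|_1\le\int\phi_{4\alpha}(|\psi^0|)\,dm+\frac{\delta^2}{4\alpha}.\tag{6}$$
*In particular, the error tends to zero if $\alpha\to0$ and $\delta^2/\alpha\to0$.*

*Moreover, let $\mathcal M$ be solid, and let $G:[0,\infty)\to[0,\infty)$ be concave and non-decreasing with $\Omega(\sqrt s,\mathcal M)\le G(s)$ for all $s\ge0$. If $\xi\ge0$ is a supergradient of $G$ at $2\delta^2$ and $\alpha=1/(8\xi)\in(0,\infty]$, then*
$$\Delta(\delta,\mathcal M,\bar S_\alpha)\le G(2\delta^2).$$
*For $\mathcal M=\mathcal M(u,\rho)$, the choice*
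$$\alpha=\frac1{4\gamma}(\sqrt2\,\delta)^{2-\gamma}\rho^{\gamma-1}\tag{7}$$
*yields (1) with $\kappa=\sqrt2$.*

*Proof.* We insert $x=\psi^0/\alpha$ and $y=\psi^\delta/\alpha$ into (5), multiply by $\alpha$ and integrate. Since $\alpha\phi_4(s/\alpha)=\phi_{4\alpha}(s)$, this gives (6). Convergence follows by dominated convergence.

Every $h\in\mathcal M$ satisfies
$$\|h\|_1\le G(\|h\|_2^2)\le G(2\delta^2)+\xi\big(\|h\|_2^2-2\delta^2\big).$$
If $\xi=0$, this is the claim, because $\bar S_\infty=0$. If $\xi>0$, take $h=\min(|\psi^0|,4\alpha)\in\mathcal M$. The right-hand side of (6) then equals $\|h\|_1-\xi\|h\|_2^2+2\xi\delta^2$, which is at most $G(2\delta^2)$.

For $\mathcal M(u,\rho)$, Hölder's inequality allows the choice $G(s)=s^{\gamma/2}\rho^{1-\gamma}$, which leads to (7). $\square$

### 2.2 The discrepancy principle as a-posteriori rule

Let $R_\alpha$ be $S^q_\alpha$ or $S_\alpha$. The discrepancy principle selects
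$$\alpha(\delta,\psi^\delta)=\sup\{\alpha>0\mid\|R_\alpha\psi^\delta-\psi^\delta\|_2\le\tau\delta\}.\tag{8}$$
The function $|R_\alpha\psi^\delta-\psi^\delta|$ equals $\frac12\int_q^{q+2}\min(|\psi^\delta|,\alpha\sigma)\,d\sigma$ or $\min(|\psi^\delta|,\alpha)$, respectively. By dominated convergence, its norm is continuous and non-decreasing in $\alpha$, with limits $0$ and $\|\psi^\delta\|_2$. Hence $\alpha(\delta,\psi^\delta)=\infty$ if $\|\psi^\delta\|_2\le\tau\delta$. Otherwise the parameter is positive and finite, and the discrepancy equals $\tau\delta$.

The values of $\tau$ that we can allow are governed by the constants
$$\tau_q=\sup_{0<y\le q+2}\frac{y-\eta_q(y)}{\sqrt{y^2-2\eta_q(y)}},\qquad0\le q\le1 .\tag{9}$$
From (3) we get $\tau_q\le\sqrt2$. Letting $y\to0$ shows that $\tau_q\ge1$ and $\tau_0=\sqrt2$. The identity
$$(y-\eta_q)^2-(y^2-2\eta_q)=\eta_q\,(2-2y+\eta_q)$$
shows that $\tau_1=1$ and that $\tau_q>1$ for $q<1$.

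In view of Lemma 2.1(a), we need a point-wise inequality for every $\beta$, while $\alpha$ is fixed by the data. Lemma 2.3(a) will cover small $\beta$. The following lemma covers the remaining range.

**Lemma 2.5.** *Let $C,K\ge1$, $0<\mu_0\le\frac12$ and $B_0=K/(2\mu_0)$. Let $x,y,z\in\mathbb C$ and $0\le g\le1/(2\mu_0)$. Put $e=|x-y|$ and*
$$Q(B,v,\mu)=C(1-v)|x|+\frac B2v^2+\frac{K^2g}{2B}+\mu(e^2-g).$$
*Assume that*

- (i) $|x-z|\le C|x|+\frac12(e^2-g)$,
- (ii) $|x-z|\le Q(B_0,v,\mu_0)$ *for all* $v\in[0,1]$,
- (iii) $|y-z|\le(K-1)\big(\frac1{4\mu_0}+\mu_0g\big)$.

*Then $|x-z|\le Q(B,v,\mu_B)$ for all $B\ge B_0$ and $v\in[0,1]$, where*
$$\mu_B=\frac12-\frac{B_0}B\Big(\frac12-\mu_0\Big).$$

*Proof.* Let $\theta=B_0/B$. If $v\le\theta$, we multiply (ii), taken at $v/\theta$, by $\theta$ and add $1-\theta$ times (i). The resulting right-hand side is $Q(B,v,\mu_B)$.

If $v>\theta$, put $V=Bv>B_0$. Since $\mu_0\le\mu_V\le\frac12$, we have
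$$\Big(\frac1{4\mu_V}+\mu_Vg\Big)-\Big(\frac1{4\mu_0}+\mu_0g\Big)=(\mu_V-\mu_0)\Big(g-\frac1{4\mu_0\mu_V}\Big)\le0 .$$
Together with $|x-z|\le|y-z|+e$, the bound $e\le\mu_Ve^2+1/(4\mu_V)$ and (iii), this gives
$$|x-z|\le K\Big(\frac1{4\mu_0}+\mu_0g\Big)+\mu_V(e^2-g)=\frac{B_0}2+\frac{K^2g}{2B_0}+\mu_V(e^2-g).$$
Now $4\mu_0^2g\le1$, that is, $K\sqrt g\le B_0$. Hence $s\mapsto s+K^2g/s$ increases on $[B_0,\infty)$, and so $|x-z|\le Q(V,1,\mu_V)$. We multiply this by $v$ and add $1-v$ times (i). Because $v\mu_V+(1-v)/2=\mu_B$, the right-hand side becomes $Q(B,v,\mu_B)$. $\square$

**Theorem 2.6.** *Let $\alpha$ be chosen by (8), and assume that either*

- $R_\alpha=S^q_\alpha$ *with* $0\le q\le1$, $\ \tau\ge\tau_q$ *and* $C=1+q$, *or*
- $R_\alpha=S_\alpha$, $\ \tau\ge1$ *and* $C=2$.

*Then, for every $\psi^0\in\mathbb L^1\cap\mathbb L^2$ and every $\delta>0$,*
$$\|R_\alpha\psi^\delta-\psi^0\|_1\le C\,\omega\Big(\frac{1+\tau}C\,\delta,\ \psi^0\Big).\tag{10}$$
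*In particular, the error tends to zero as $\delta\to0$. For $\bar S_\alpha$ with $\tau=\sqrt2$ we have, simultaneously for all $0<u<1$,*
$$\|\bar S_\alpha\psi^\delta-\psi^0\|_1\le\omega\big((1+\sqrt2)\delta,\psi^0\big)\le\big((1+\sqrt2)\delta\big)^\gamma\|\psi^0\|_{1-u}^{1-\gamma}.\tag{11}$$

*Proof.* Put $K=1+\tau$. If $\alpha=\infty$, then $\|\psi^0\|_2\le K\delta$. The choice $h=\psi^0/C$ in the definition of $\omega$ then gives $\|\psi^0\|_1\le C\omega(K\delta/C,\psi^0)$, as claimed. Otherwise we divide $\psi^0$, $\psi^\delta$ and $\delta$ by $\alpha$, and may thus assume $\alpha=1$.

For $x,y\in\mathbb C$ let
$$z=\eta(y),\qquad g=g(y)=\frac{|y-z|^2}{\tau^2},\qquad\mu_0=\frac1{4c},$$
and use the notation of Lemma 2.5. We have $2\mu_0g\le c/2\le1$. Moreover $g\le p(y)$. For $\eta_q$ this follows from (9), since both sides are constant for $|y|\ge y_*$. For soft-shrinkage it follows from $p(y)=|y-z|^2$. Thus Lemma 2.3(b) gives condition (i).

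Let $0<B\le B_0$ and $\mu=K/(2B)\ge\mu_0$. For $v\in[0,1]$,
$$\big(v|y|-\eta(|y|)\big)_+\le v|y-z|=\tau v\sqrt g\le\tau\Big(\frac{v^2}{4\mu}+\mu g\Big).\tag{12}$$
Inserting this into Lemma 2.3(a) yields
$$|x-z|\le(1-v)|x|+\frac{Kv^2}{4\mu}+K\mu g+\mu(e^2-g)\le Q(B,v,\mu).$$
For $B=B_0$ this is condition (ii). Condition (iii) is the last inequality in (12) with $v=1$ and $\mu=\mu_0$. Hence Lemma 2.5 applies.

Consequently, for every $B>0$ there is a number $\mu>0$, independent of $x$, $y$ and $v$, such that $|x-z|\le Q(B,v,\mu)$. Writing $B=C\beta$ and minimizing over $v$, we obtain
$$|x-\eta(y)|\le C\phi_\beta(|x|)+\frac{K^2g(y)}{2C\beta}+\mu\big(|x-y|^2-g(y)\big).$$
We insert $x=\psi^0$ and $y=\psi^\delta$ and integrate. By the discrepancy principle, $\int g(\psi^\delta)\,dm=\delta^2$, so the last term has a non-positive integral. Therefore
$$\|R_1\psi^\delta-\psi^0\|_1\le C\Big(\int\phi_\beta(|\psi^0|)\,dm+\frac{(K\delta/C)^2}{2\beta}\Big)\qquad\text{for all }\beta>0 .$$
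All assertions now follow from Lemma 2.1. $\square$

**Remark 2.7.** For soft-shrinkage, (10) gives the bound $2^{1-\gamma}(1+\tau)^\gamma\delta^\gamma\|\psi^0\|_{1-u}^{1-\gamma}$. This contains Theorem 2.5 of [1] and extends it to $\tau=1$. A weaker form of (10) follows from the idea of [2, Lemma 5.1]. The inequality $|z-x|\le|z|-|x|+2\min(|x|,|z-x|)$, together with $\|S_\alpha\psi^\delta\|_1\le\|\psi^0\|_1$, bounds the error by $2\,\omega((1+\tau)\delta,\psi^0)$. Theorem 2.6 halves the argument of $\omega$.

### 2.3 An a-posteriori rule for a known exponent

Suppose now that $u$ is known but $\rho$ is not. We define a method $R^u$ that discards small values of the data and applies $\bar S_\alpha$ to the others.

If $\|\psi^\delta\|_2\le\delta$, we put $R^u\psi^\delta=0$. Otherwise, for $\alpha>0$ and $\lambda\in[0,1]$, let $w$ be the function that takes the values $0$, $\lambda$ and $1$ where $|\psi^\delta|$ is smaller than, equal to and larger than $\frac32\gamma\alpha$, respectively. Let
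$$D(\alpha,\lambda)=\int\Big((1-w)|\psi^\delta|^2+\frac w2\min(|\psi^\delta|,2\alpha)^2\Big)\,dm .$$
By dominated convergence, $D(\cdot,0)$ is non-decreasing and right-continuous, with left limits $D(\cdot,1)$. It tends to $0$ as $\alpha\to0$ and to $\|\psi^\delta\|_2^2$ as $\alpha\to\infty$. Since $D$ is affine in $\lambda$, there is a pair $(\alpha,\lambda)$ with $D(\alpha,\lambda)=\delta^2$. We choose any such pair and set
$$R^u\psi^\delta=w\,\bar S_\alpha\psi^\delta .$$

**Theorem 2.8.** *Let $0<u<1$ and $\psi^0\in\mathbb L^{1-u}\cap\mathbb L^2$. Then*
$$\|R^u\psi^\delta-\psi^0\|_1\le(2\delta)^\gamma\|\psi^0\|_{1-u}^{1-\gamma}.$$

*Proof.* If $\|\psi^\delta\|_2\le\delta$, then $\|\psi^0\|_2\le2\delta$, and the claim is Hölder's inequality. Otherwise we may again assume $\alpha=1$. For $\beta>0$ and $s\ge0$ put
$$\Phi_\beta(s)=\frac{(\gamma\beta)^us^{1-u}}{1+u}.$$
Let $b=\gamma\beta$. For $s,\sigma>0$ we have $(b/s)^u\ge1-u\log(s/b)$ and $1+\log(s/b)\le\log\sigma+s/(\sigma b)$. Since $1/(1+u)=1-\gamma/2$, it follows that
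$$\Phi_\beta(s)\ge s-\frac\gamma2\,s\log\sigma-\frac{s^2}{2\sigma\beta}\qquad(s\ge0,\ \sigma>0).\tag{13}$$
The case $\sigma=1$, the monotonicity of $\Phi_\beta$ and (4) show that $\Phi_\beta\ge\phi_\beta$.

Let $\mu=1/\beta$ for $\beta\le4$ and $\mu=\frac12-\frac1\beta$ for $\beta\ge4$. We claim that
$$|x-z|\le\Phi_\beta(|x|)+\frac{2g}\beta+\mu\big(|x-y|^2-g\big)\qquad(x\in\mathbb C)\tag{14}$$
in each of the following two situations:

- (A) $|y|\le\frac32\gamma$, $\ z=0$ and $g=|y|^2$;
- (B) $|y|\ge\frac32\gamma$, $\ z=\eta_0(y)$ and $g=\frac12\min(|y|,2)^2$.

Let $T$ denote the right-hand side of (14) minus the left-hand side.

*Situation (A).* Since $|x-y|\ge\big||x|-|y|\big|$, we may assume $x,y\ge0$. Put $N=\sqrt{\mu\beta}\ge1$. By (13) with $\sigma=N^{-2}$,
$$T\ge\gamma x\log N+\frac1\beta\Big(\frac{N^2}2x^2+2y^2-2N^2xy\Big)\ge x\Big(\gamma\log N-\frac{2y}\beta N(N-1)\Big).$$
For $\beta\le4$ we have $N=1$, and the last expression vanishes. For $\beta>4$ we have $\beta=2(N^2+1)$, and hence
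$$\frac{2y}\beta N(N-1)\le\frac{3\gamma}2\,\frac{N(N-1)}{N^2+1}\le2\gamma\,\frac{N-1}{N+1}\le\gamma\log N .$$
The middle step uses $N^2-3N+4>0$. Thus $T\ge0$.

*Situation (B) with $\beta\ge4$.* We apply Lemma 2.5 with $C=1$, $K=2$, $\mu_0=\frac14$ and $B_0=4$. For $\eta_0$ we have $g=p(y)\le2$. Condition (i) is Lemma 2.3(b), condition (ii) follows from (5), and (iii) holds because $|y-z|\le1$. Taking $B=\beta$ and minimizing over $v$ gives (14), even with $\phi_\beta$ in place of $\Phi_\beta$.

*Situation (B) with $\beta\le4$.* Here (14) reads
$$|x-\eta_0(y)|\le\Phi_\beta(|x|)+\frac{|x-y|^2+g}{\beta}.$$
By a rotation and Lemma 2.2 we may assume $y\ge0$ and $x\in\mathbb R$. If $x\le\eta_0(y)$, then Lemma 2.3(a) without its last term bounds the left-hand side by $\phi_\beta(|x|)+(x-y)^2/\beta$, which suffices.

Let $x\ge\eta_0(y)$. If $y>2$, we replace $(x,y)$ by $(x-y+2,2)$. This decreases $\Phi_\beta(x)$ and leaves the other terms unchanged. So we may assume $\frac32\gamma\le y\le2$. From (13) with $\sigma=\frac32$ and from $\log\frac32<\frac5{12}$ we obtain
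$$T\ge\frac{y^2}4-\frac{5\gamma}{24}x+\frac2{3\beta}\Big(x-\frac32y\Big)^2\ge\frac16x^2-\frac{23}{36}xy+\frac58y^2 ,$$
where the second step uses $\gamma\le\frac23y$ and $\beta\le4$. The last quadratic form is non-negative, since
$$\Big(\frac{23}{36}\Big)^2=\frac{529}{1296}<\frac{540}{1296}=4\cdot\frac16\cdot\frac58 .$$
This proves (14).

For $|y|=\frac32\gamma$, inequality (14) also holds for convex combinations of the two pairs $(z,g)$, because its left-hand side is convex in $z$ and its right-hand side is affine in $g$. We may therefore integrate it with $x=\psi^0$, $y=\psi^\delta$ and $z=R^u\psi^\delta$. As $\int g\,dm=D(1,\lambda)=\delta^2$, we get
$$\|R^u\psi^\delta-\psi^0\|_1\le\frac1{1+u}\,b^u\|\psi^0\|_{1-u}^{1-u}+\frac u{1+u}\,\frac{(2\delta)^2}b\qquad\text{for all }b>0 .$$
The choice $b^{1+u}=(2\delta)^2/\|\psi^0\|_{1-u}^{1-u}$, or $b\to\infty$ if $\psi^0=0$, completes the proof. $\square$

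## 3 Optimality of the constants

From now on the measure space is $\mathbb R^d$ with Lebesgue measure or $\mathbb N$ with counting measure. A *method* is an arbitrary map $R:\mathbb L^2\to\mathbb L^1$, and $\delta>0$ is fixed. We call $\mathcal M$ *rearrangement invariant* if membership of $\psi$ depends only on the distribution function $s\mapsto m(\{|\psi|>s\})$, $s>0$.

The usual lower bound compares $h$ with $-h$. We get a better one by comparing two disjoint copies of $h$.

**Theorem 3.1.** *Let $\mathcal M$ be solid and rearrangement invariant. Then every method satisfies*
$$\Delta(\delta,\mathcal M,R)\ge\Omega(\sqrt2\,\delta,\mathcal M).$$
*If $s\mapsto\Omega(\sqrt s,\mathcal M)$ is finite and concave, then equality holds for $R=\bar S_\alpha$ with a suitable a-priori choice of $\alpha\in(0,\infty]$.*

*Proof.* Let $h\in\mathcal M$ with $\|h\|_2^2\le2\delta^2$. There are disjointly supported functions $h_1,h_2$ with the same distribution function as $h$. To construct them on $\mathbb R^d$, move the part of $h$ on the slab $[n,n+1)\times\mathbb R^{d-1}$ to the slab with index $2n$ or $2n+1$, respectively. On $\mathbb N$, do the same with the entries of $h$.

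The function $\psi^\delta=\frac12(h_1+h_2)$ satisfies $\|\psi^\delta-h_i\|_2^2=\frac12\|h\|_2^2\le\delta^2$ for $i=1,2$. Since $\|h_1-h_2\|_1=2\|h\|_1$, one of the errors $\|R\psi^\delta-h_i\|_1$ is at least $\|h\|_1$. This proves the lower bound. The second assertion follows from Theorem 2.4 with $G(s)=\Omega(\sqrt s,\mathcal M)$. $\square$

The theorem applies in particular to the balls of the weak spaces,
$$\mathcal W(u,\rho)=\{\psi\in\mathbb L^1\cap\mathbb L^2\mid m(\{|\psi|>s\})\le(\rho/s)^{1-u}\text{ for all }s>0\},$$
whose discrete versions are the source sets of [3].

**Corollary 3.2.** *On $\mathbb R^d$ we have, for $0<u<1$ and $\rho>0$,*
$$\min_R\Delta(\delta,\mathcal M(u,\rho),R)=2^{\gamma/2}\,\delta^\gamma\rho^{1-\gamma},\qquad\min_R\Delta(\delta,\mathcal W(u,\rho),R)=\frac{(1+u)^{\gamma/2}}u\,\delta^\gamma\rho^{1-\gamma}.$$

*Proof.* As observed in [1, Theorem 3.2], Hölder's inequality is an equality for multiples of characteristic functions, so $\Omega(\delta,\mathcal M(u,\rho))=\delta^\gamma\rho^{1-\gamma}$.

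For the weak ball, define $\beta$ by $\frac2{1+u}\rho^{1-u}\beta^{1+u}=\delta^2$. Let $h\ge0$ have the distribution function $(\rho/s)^{1-u}$ for $s<\beta$ and $0$ for $s\ge\beta$. Then $h\in\mathcal W(u,\rho)$, $\|h\|_2=\delta$ and $\|h\|_1=\rho^{1-u}\beta^u/u$. Every $\psi\in\mathcal W(u,\rho)$ satisfies
$$\int\phi_\beta(|\psi|)\,dm=\int_0^\beta\Big(1-\frac s\beta\Big)m(\{|\psi|>s\})\,ds\le\int\phi_\beta(h)\,dm=\|h\|_1-\frac{\delta^2}{2\beta}.$$
By Lemma 2.1(a), it follows that
$$\Omega(\delta,\mathcal W(u,\rho))=\|h\|_1=\frac1u\Big(\frac{1+u}2\Big)^{\gamma/2}\delta^\gamma\rho^{1-\gamma}.$$
Both moduli are concave in $\delta^2$, and Theorem 3.1 applies. $\square$

For example, at $u=\frac12$ the optimal constant on the weak ball is about $2.29$, and (11) guarantees about $3.27$ without knowledge of $u$ or $\rho$. For the identity operator on sequences, the variational source condition of [3, Theorem 14] combined with the discrepancy principle gives the constant $\big(2+\frac4{2^u-1}\big)(1+\tau)^\gamma$, which exceeds $18$ at $u=\frac12$.

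We next show that the constants (9) are forced on every method.

**Lemma 3.3.** *Let $0\le q\le1$ and $K>0$. Suppose that a method $R$ satisfies*
$$\|R\psi^\delta-\psi^0\|_1\le\min\big\{(1+q)\|\psi^0\|_1,\ K\delta\,m(A)^{1/2}\big\}\tag{15}$$
*whenever $\psi^0=b\chi_A$ with $b>0$, $0<m(A)<\infty$ and $\|\psi^\delta-\psi^0\|_2\le\delta$. Then $K\ge1+\tau_q$.*

*Proof.* Let first $q>0$. Choose $y\in(q,q+2]$ such that
$$f=1-\frac{y-q}{2(y+q)}\in\Big(\frac12,1\Big)$$
is rational. Such $y$ are dense in this interval. Choose $N\ge1$ such that $N$ and $fN$ are integers, and let $V$ be a union of $N$ disjoint cells of measure one. With $p=y^2-2\eta_q(y)$, define $a>0$ by $a^2Np=\delta^2$, and set
$$\psi^\delta=ay\chi_V,\qquad z=\operatorname{Re}R\psi^\delta,\qquad\bar z=\frac1{aN}\int_Vz\,dm .$$
We test these data against two exact functions.

Let $E$ be the union of $fN$ cells on which the integral of $z$ is largest, so that $\int_Ez\,dm\ge faN\bar z$. The function $\psi_1=a(y-q)\chi_{V\setminus E}$ satisfies
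$$\|\psi_1-\psi^\delta\|_2^2=a^2N\big(fy^2+(1-f)q^2\big)=a^2N\big(y^2-\tfrac12(y-q)^2\big)=\delta^2 .$$
Furthermore,
$$\|R\psi^\delta-\psi_1\|_1\ge\int_Ez\,dm+\int_{V\setminus E}(\psi_1-z)\,dm\ge(2f-1)aN\bar z+\|\psi_1\|_1 .$$
The first bound in (15) therefore gives $(2f-1)\bar z\le q(1-f)(y-q)$. Since $2f-1=2q/(y+q)$, this means
$$\bar z\le\tfrac14(y-q)^2=\eta_q(y).$$

The function $\psi_2=a(y+\sqrt p)\chi_V$ also has distance $\delta$ from $\psi^\delta$. The second bound in (15) gives
$$aN\big(y+\sqrt p-\eta_q(y)\big)\le\|R\psi^\delta-\psi_2\|_1\le K\delta\sqrt N=KaN\sqrt p .$$
Thus $K-1$ is at least the quotient in (9). This quotient is continuous on $(0,q+2]$ and constant on $(0,q]$, so $K\ge1+\tau_q$.

If $q=0$, then (15) also holds with any $q'\in(0,1]$ in place of $q$. For fixed $y\in(0,2]$, the quotient in (9) is continuous in the parameter. Letting $q'\to0$ and then taking the supremum over $y$ gives $K\ge1+\tau_0$. $\square$

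We can now collect the upper and lower bounds.

**Theorem 3.4.** *Let the measure space be $\mathbb R^d$ and let $\delta>0$.*

- (a) *Given $0<u<1$ and $\rho>0$, a method satisfying (1) exists if and only if $\kappa\ge\sqrt2$.*
- (b) *Given $0<u<1$, a method satisfying (1) for all $\rho>0$ exists if and only if $\kappa\ge2$.*
- (c) *A method satisfying (1) for all $0<u<1$ and all $\rho>0$ exists if and only if $\kappa\ge1+\sqrt2$.*
- (d) *Given $1\le C\le2$, a method satisfying*
$$\|R\psi^\delta-\psi^0\|_1\le C\,\omega(\kappa\delta,\psi^0)\qquad\text{whenever }\psi^0\in\mathbb L^1\cap\mathbb L^2,\ \|\psi^\delta-\psi^0\|_2\le\delta$$
*exists if and only if $C\kappa\ge1+\tau_{C-1}$.*

*Statements (b), (c) and (d) also hold on $\mathbb N$.*

*Proof.* (a) This is Corollary 3.2.

(b) Sufficiency is Theorem 2.8. For necessity we use the standard two-point argument. Let $\psi^\delta=\delta\chi_V$ with $m(V)=1$. Applying (1) to $\psi^0=0$ and letting $\rho\to0$ gives $R\psi^\delta=0$. Applying it to $\psi^0=2\psi^\delta$ and $\rho=2\delta$ then gives $2\delta\le(\kappa\delta)^\gamma(2\delta)^{1-\gamma}$, that is, $\kappa\ge2$.

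(c) Sufficiency is (11). For necessity, let $\psi^0=b\chi_A$ and $\rho=\|\psi^0\|_{1-u}$. The right-hand side of (1) equals $(\kappa\delta)^\gamma b^{1-\gamma}m(A)^{1/(1+u)}$. It tends to $\|\psi^0\|_1$ as $u\to0$ and to $\kappa\delta\,m(A)^{1/2}$ as $u\to1$. Hence (15) holds with $q=0$ and $K=\kappa$, and Lemma 3.3 gives $\kappa\ge1+\sqrt2$.

(d) Sufficiency is Theorem 2.6 with $q=C-1$ and $\tau=C\kappa-1$. Necessity follows from Lemma 2.1(c) and Lemma 3.3 with $K=C\kappa$. $\square$

**Remark 3.5.** Even a method that is told $|\psi^0|$ has worst-case error at least $\omega(\delta,\psi^0)$ on the set $\{|h|\le|\psi^0|\}$. Indeed, zero data are compatible with both $h$ and $-h$ if $\|h\|_2\le\delta$. By Theorem 2.6, soft-shrinkage with $\tau=1$ stays within a factor $2$ of this benchmark for all $\psi^0$ and $\delta$. By (d) with $\kappa=1$, no method achieves a smaller factor.

Finally, the two methods of [1] do not attain the constants in (a) and (c).

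**Proposition 3.6.** *On $\mathbb R^d$ the following holds.*

- (a) *For all $0<u<1$, $\rho>0$ and $0<\alpha<\infty$ we have $\Delta(\delta,\mathcal M(u,\rho),S_\alpha)>(\sqrt2\,\delta)^\gamma\rho^{1-\gamma}$.*
- (b) *Let $\tau\ge1$. There is no finite $\kappa$ for which soft-shrinkage with the rule (8) satisfies (1) for all $u$ and $\rho$.*

*Proof.* (a) Define $b,s>0$ by $sb^{1-u}=\rho^{1-u}$ and $sb^2=2\delta^2$. Then the right-hand side of the claim equals $sb$. For $b'\in\{b,\frac34b\}$ let $s'=s(b/b')^{1-u}<2s$. Take disjoint sets $A,A'$ with $m(A)=s'$ and $4\alpha^2m(A')=\delta^2-s'b^2/4$, and put
$$\psi^0=b'\chi_A,\qquad\psi^\delta=\big(b'-\tfrac b2\big)\chi_A+2\alpha\chi_{A'} .$$
Then $\|\psi^0\|_{1-u}=\rho$, $\|\psi^\delta-\psi^0\|_2=\delta$ and
$$\|S_\alpha\psi^\delta-\psi^0\|_1=s'\min\big(b',\tfrac b2+\alpha\big)+\frac{(2s-s')b^2}{16\alpha}.$$
For $b'=b$ this exceeds $sb$ unless $\alpha=b/4$. For $\alpha=b/4$ and $b'=\frac34b$ it equals $(s+s')b/2>sb$.

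(b) Take disjoint sets with $m(A)=(\tau^2-\frac14)\delta^2$ and $m(A')=\frac14\delta^2$. Let $\psi^0=\chi_A$ and $\psi^\delta=\chi_A+2\chi_{A'}$. The noise has norm $\delta$, and (8) gives $\alpha=1$. The error is $m(A)+m(A')>\|\psi^0\|_1$. On the other hand, the right-hand side of (1) with $\rho=\|\psi^0\|_{1-u}$ tends to $\|\psi^0\|_1$ as $u\to0$. $\square$

## 4 Shrinkage + Isometries

We use the transfer principle of [1, Section 4]. Let $A$ be a linear isometry of a Hilbert space $X$ onto $\mathbb L^2(\mathbb R^d)$ or onto $\ell^2$, and put $\|\varphi\|_{\mathcal Y^t}=\|A\varphi\|_t$. The correspondence $R\mapsto A^{-1}RA$ preserves noise levels, source conditions and errors. Hence the upper and lower bounds above hold for the recovery of $\varphi^0\in X$, with noise measured in $X$, errors measured in $\mathcal Y^1$ and the source condition $\|\varphi^0\|_{\mathcal Y^{1-u}}\le\rho$.

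*Continuous Fourier shrinkage.* If $A$ is the unitary Fourier transform on complex $\mathbb L^2(\mathbb R^d)$, all four parts of Theorem 3.4 apply. In particular, averaged Fourier shrinkage with the discrepancy principle for $\tau=\sqrt2$ satisfies
$$\|A^{-1}\bar S_\alpha A\varphi^\delta-\varphi^0\|_{\mathcal Y^1}\le\big((1+\sqrt2)\delta\big)^\gamma\|\varphi^0\|_{\mathcal Y^{1-u}}^{1-\gamma}\qquad(0<u<1),$$
and no method satisfies this family of bounds with a smaller number in place of $1+\sqrt2$. This is the error that governs the smoothing step of the blind deconvolution scheme in [1, Section 7].

*Wavelet shrinkage.* Let $A$ map a function to its coefficients in an orthonormal wavelet basis. On the unit square and for sufficiently regular wavelets, $\mathcal Y^t$ is the Besov space $B^{(2-t)/t}_{tt}$, see [1, Section 6]. Our constants refer to the coefficient norms. Parts (b), (c) and (d) of Theorem 3.4 hold unchanged, and part (a) holds asymptotically.

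**Proposition 4.1.** *On $\mathbb N$, let $n=\big(\rho/(\sqrt2\,\delta)\big)^{2(1-\gamma)}\ge1$. Then*
$$\sqrt{\frac{\lfloor n\rfloor}n}\ \le\ \frac{\inf_R\Delta(\delta,\mathcal M(u,\rho),R)}{(\sqrt2\,\delta)^\gamma\rho^{1-\gamma}}\ \le\ 1 .$$
*In particular, the quotient tends to $1$ as $\delta\to0$ for fixed $u$ and $\rho$.*

*Proof.* The upper bound is Theorem 2.4. Let $h$ have $k=\lfloor n\rfloor$ non-zero entries, each equal to $\sqrt2\,\delta/\sqrt k$. Then $\|h\|_2=\sqrt2\,\delta$ and $\|h\|_{1-u}=\sqrt2\,\delta\,k^{1/(2-2\gamma)}\le\rho$. By Theorem 3.1, every method has worst-case error at least $\|h\|_1=\sqrt2\,\delta\sqrt k$. The denominator in the claim equals $\sqrt2\,\delta\sqrt n$. $\square$

Since Section 2 allows any measure, its upper bounds also cover diagonal operators. Suppose that $(\sigma_jx_j)_j$ is observed with an $\ell^2$-error and that the reconstruction is measured in the norm $\sum_jw_j|x_j|$, where $\sigma_j,w_j>0$. The substitution $\psi_j=\sigma_j^2x_j/w_j$, with $m(\{j\})=w_j^2/\sigma_j^2$, turns the data norm into $\|\psi\|_2$ and the error norm into $\|\psi\|_1$. We do not claim that the constants are optimal for every choice of weights.

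## 5 Conclusions

For the recovery of a function on $\mathbb R^d$ in $\mathbb L^1$ from $\mathbb L^2$-data, the best possible worst-case error on $\mathcal M(u,\rho)$ is the modulus of continuity at $\sqrt2\,\delta$. The argument grows to $2\delta$ if the radius is unknown. It grows to $(1+\sqrt2)\delta$ if one method and one factor have to serve all radii and all exponents. Each of the three bounds is attained by point-wise shrinkage. The last one needs only an average over the threshold and the discrepancy principle with $\tau=\sqrt2$.

The results rely on a known noise level and on the $\mathbb L^1$-norm as error measure. We have not determined the exact worst-case error of plain soft-shrinkage on $\mathcal M(u,\rho)$, nor the optimal constants for other error norms or for non-diagonal operators.
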